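# The Detection Limit of Geometry-Selective Distribution Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

A geometry-selective test should ignore redistribution along a data manifold and respond to displacement away from it. We determine how small a displacement such a test can detect. Consider a $d$-dimensional manifold of codimension $r$, smoothness $\beta$ and regularity scale $\tau$, observed $n$ times under Gaussian noise of level $\sigma$. In the small-noise regime, the minimax detectable displacement is

$$\sigma\Big(\frac rn\Big)^{1/4}+\tau\Big(\frac{\sigma d}{\tau\sqrt{d+\log n}}\Big)^{\beta},$$

up to constants independent of $n,d,r,\sigma,\tau$. The lower bound holds when the reference distribution is known exactly. The upper bound is attained by a test that sees the reference only through finitely many Taylor coefficients of its log density. For manifolds of bounded curvature, the sample complexity jumps from polynomial to exponential in $d$ at displacements of order $d\sigma^2/\tau$. Above this threshold, the score and Hessian already give an optimal test for nearly uniform references.

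## 1 Introduction

Kernel and Stein discrepancies (Gretton et al., 2012; Liu et al., 2016) test whether a distribution $Q$ differs from a reference $P$. For data near a manifold, one often wants to know something narrower: has $Q$ left the manifold, or has it only changed how often each part is visited? The Normal Log-Density Taylor Signature (NLTS) of Anonymous (2026) approaches this question by projecting the reference score onto the dominant eigenvectors of the negative-log-density Hessian, and it is selective in experiments. Its authors note that their pointwise invariance result does not make the law of the signature invariant, and they give no finite-sample guarantee. This leaves open whether any test can control false alarms over all tangential changes, and how much sensitivity that costs.

We answer both questions under additive Gaussian noise. The answer is governed by the length $\rho=\sigma d/\sqrt{d+\log n}$, below which $n$ noisy observations cannot resolve position along the manifold. Over this length the manifold can depart from a polynomial by $\tau(\rho/\tau)^\beta$. Moving mass onto an unresolved bump is then indistinguishable from moving it off the manifold. We show that this effect and ordinary sampling error are the only obstructions. The contributions are the following.

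- We construct a test from Taylor coefficients of $\log p_P$ whose level is controlled under every redistribution along the manifold (Sec. 3; Props. 2–4).
- We prove that its detection radius is minimax optimal jointly in $n,d,r,\sigma,\tau$. The ambient dimension is unrestricted, so the noise may carry observations outside every tubular neighborhood (Sec. 4.1; Thm. 1).
- For bounded curvature, nearly uniform references and $n\le e^d$, we show that an explicit modification of the NLTS projected score is optimal (Sec. 4.2; Thm. 2).
- We exhibit normal shifts that an omnibus test detects at the parametric rate, but that no selective test detects without exponentially many samples (Sec. 4.3; Prop. 5).

## 2 Preliminaries

### 2.1 Distribution comparison and related work

Two-sample theory on manifolds treats the null $P=Q$ (Cheng & Xie, 2021; Tang & Yang, 2022). Shapiro et al. (2019) test whether one noisy mean vector lies on a given manifold. Here every observation has its own latent point, whose law is an infinite-dimensional nuisance. Kozyra & Reinert (2026) build Stein statistics that are selective for a prediction task. Scores are known to encode normal spaces (Stanczuk et al., 2024), and to reveal geometry more readily than density (Li et al., 2025).

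The closest rates concern estimation. At a fixed noise level, Genovese et al. (2012) give logarithmic upper and lower bounds for manifold estimation, which do not match. The scale $d\sigma^2/\tau$ appears as an upper bound in manifold fitting (Fefferman et al., 2019). The scale $(\sigma\sqrt d)^\beta$ appears in the estimation of a smooth function of one Gaussian mean (Koltchinskii & Zhilova, 2021). We know of no earlier minimax rate for the testing problem below.

Several of our tools are borrowed. Pairing unbiased polynomial estimates with moment-matching lower bounds follows Lepski et al. (1999) and Cai & Low (2011). Jackson theorems with explicit dimension dependence go back to Newman & Shapiro (1964). Splitting one Gaussian observation into two is known as data fission (Leiner et al., 2021). The moment criterion for positivity on a support is due to Lasserre (2011), and we quantify it using needle polynomials (Kroó & Swetits, 1992).

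### 2.2 Problem setup: Tangent and normal shifts under noise

Let $\mathcal M\subset\mathbb R^D$ be a $d$-dimensional submanifold without boundary that is closed as a set. Assume $d\ge1$ and $r=D-d\ge1$. The reference is $P=\mu*\mathcal N(0,\sigma^2I)$, where $\mu$ is a probability measure with support $\mathcal M$. Write $s_P=\nabla\log p_P$ and $H_P=-\nabla^2\log p_P$.

Fix an integer $\beta\ge2$. Derivatives carry operator norms, and a bound on $D^\beta$ means a Lipschitz bound on $D^{\beta-1}$. We call the reference *regular* if the following two conditions hold.

**(A1)** $\mathcal M$ has reach at least $\tau$. For each $m\in\mathcal M$ there is a map $g_m$ from the ball of radius $\tau/4$ in $T_m\mathcal M$ to $N_m\mathcal M$ with

$$g_m(0)=0,\qquad Dg_m(0)=0,\qquad \|D^jg_m\|\le\tau^{1-j}\quad(2\le j\le\beta).\tag{1}$$

Its graph, based at $m$, lies in $\mathcal M$ and contains $\mathcal M\cap B(m,\tau/4)$.

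**(A2)** For all $m\in\mathcal M$ and $t>0$,

$$\mu(B(m,2t))\le\exp(\Lambda d+\omega t^2/\sigma^2)\,\mu(B(m,t)).$$

Here $\Lambda\ge\Lambda_0$ is fixed, and $\omega,\Lambda_0>0$ are absolute constants chosen in Apps. A.3 and B.2. For $\beta=2$, (A1) is a reach condition up to a constant factor. Every compact smooth manifold with a continuous positive density is regular for some $\tau$ and all small $\sigma$.

We observe $Y_1,\dots,Y_n$ independently from $Q=\nu*\mathcal N(0,\sigma^2I)$, with latent points $Z_i\sim\nu$. The hypotheses are

$$\mathsf H_0:\ \nu(\mathcal M)=1,$$

$$\mathsf H_1(\delta):\ \nu\{\operatorname{dist}(\cdot,\mathcal M)\le\tau/4\}=1\quad\text{and}\quad\nu\{\operatorname{dist}(\cdot,\mathcal M)\ge\delta\}\ge1/6 .$$

The *risk* of a test is the sum of its worst-case errors of the two types. Put

$$k=d+\log n,\qquad\rho=\frac{\sigma d}{\sqrt k},\qquad\eta=\tau\Big(\frac\rho\tau\Big)^\beta,\qquad\varepsilon_n=\sigma\Big(\frac rn\Big)^{1/4}+\eta.\tag{2}$$

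Constants $c,C$ depend only on $\beta$ and $\Lambda$, and may change between occurrences. Throughout, $n\ge C$ and $\sigma^2k\le c_0\tau^2$, for a sufficiently small $c_0=c_0(\beta,\Lambda)$.

One might hope to repair NLTS by finding a signature whose law is exactly invariant under $\mathsf H_0$. A classical completeness argument rules this out.

**Proposition 1 (No invariant signature).** *There is a $C^\infty$ manifold satisfying (A1) such that every measurable map $\mathbb R^D\to\mathbb R^q$ whose law is the same under all $Q$ in $\mathsf H_0$ is constant almost everywhere.*

The proof is in App. B.1. We therefore look for a statistic whose null bias is uniformly small.

## 3 Method

Draw independent standard Gaussian vectors $G_i$ and set

$$U_i=Y_i+\sigma G_i,\qquad V_i=Y_i-\sigma G_i.$$

Given $Z_i$, these are independent, each with law $\mathcal N(Z_i,2\sigma^2I)$. Sec. 3.1 uses the Taylor coefficients at $U_i$ to find a local equation for $\mathcal M$. Sec. 3.2 uses $V_i$ to estimate how strongly $Z_i$ violates that equation.

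### 3.1 Local Taylor structure and charts

Let $R=A\sigma\sqrt k$ for a large constant $A$. A *chart* consists of a center $o\in\mathbb R^D$, a $d$-dimensional subspace $E$, and a map $f:E\cap B(0,2R)\to E^\perp$ satisfying Eq. (1). Its coordinates are $x=\Pi_E(z-o)$ and $y=\Pi_{E^\perp}(z-o)$. The chart is *accurate at $z$* if $|x|\le R$ and

$$|y-f(x)|\ge\operatorname{dist}(z,\mathcal M)-C\eta,\qquad\text{and}\qquad|y-f(x)|\le C\eta\ \text{ if }z\in\mathcal M.\tag{3}$$

**Proposition 2 (Polynomial charts).** *For each integer $J\ge1$ there is a linear map $f\mapsto f_J$ into polynomials with the following properties. The polynomial $f_1$ is the Taylor polynomial of $f$ at $0$ of degree $\beta-1$. The difference $f_J-f_1$ has degree at most $2(d+\beta)J$. Finally,*

$$\sup_{|x|\le R}|f(x)-f_J(x)|\le C_\beta\,\tau\Big(\frac R{J\tau}\Big)^\beta.\tag{4}$$

The proof is in App. A.2. To select a chart, consider the probability measure $\pi_u(dm)\propto e^{-|u-m|^2/2\sigma^2}\mu(dm)$. It satisfies

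$$\log p_P(u+t)-\log p_P(u)+\frac{|t|^2}{2\sigma^2}=\log\int e^{\langle t,m-u\rangle/\sigma^2}\,\pi_u(dm).\tag{5}$$

Thus the derivatives of $\log p_P$ at $u$ up to any order determine the moments of $\pi_u$ up to that order. In particular, its mean is $u+\sigma^2s_P(u)$ and its covariance is $\sigma^2I-\sigma^4H_P(u)$.

Let $J'\le Ck/d$ be the least integer for which the right side of Eq. (4) is at most $\eta$. To each chart attach the polynomial

$$\Theta(z)=1+\Big(\frac{4|z-o|}R\Big)^{2N'}-\frac{|y-f_{J'}(x)|^2}{\eta^2}.$$

Call the chart *admissible at $u$* if $|o-u-\sigma^2s_P(u)|\le A_1\sigma\sqrt k$ and

$$\int\varphi^2\,\Theta\,d\pi_u\ge0\quad\text{for every polynomial $\varphi$ of degree at most }2N.\tag{6}$$

Here $N'=\lceil C'k\rceil$ and $N=\lceil C''k^3/d^2\rceil$. The constants are chosen in the order $A_1,A,C',C'',c_0$. By Eq. (5), admissibility depends on $P$ only through derivatives of $\log p_P$ at $u$ of order at most $Ck^3/d^2$.

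**Proposition 3 (Chart recovery).** *Let $P$ be regular, let $\operatorname{dist}(z,\mathcal M)\le\tau/4$, and let $U\sim\mathcal N(z,2\sigma^2I)$. With probability at least $1-1/(100n)$, some chart is admissible at $U$, and every chart admissible at $U$ is accurate at $z$.*

The proof is in Apps. A.3 and A.4. Charts form a compact set and admissibility is a closed condition, so an admissible chart can be selected measurably.

### 3.2 Debiased normal residual and fixed-reference comparison

Set $J=\max\{1,\lfloor c_1(\log n)/d\rfloor\}$ for a small constant $c_1=c_1(\beta)$. Then $J\ge ck/d$, so the right side of Eq. (4) is at most $C\eta$. Given a chart, let

$$\psi(z)=|y-f_J(x)|^2,\qquad S(v)=\mathbb E\,\psi(v+\mathrm i\sqrt2\,\sigma G),$$

where the polynomial $\psi$ is extended to $\mathbb C^D$ and $G$ is standard Gaussian. By symmetry of $G$, the function $S$ is real.

**Proposition 4 (Unbiased residual).** *If $|x(z)|\le R$ and $V\sim\mathcal N(z,2\sigma^2I)$, then*

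$$\mathbb ES(V)=\psi(z),\qquad\operatorname{Var}S(V)\le C\big(n\varepsilon_n^4+\sqrt n\,\varepsilon_n^2\,\psi(z)\big).$$

*If $f\equiv0$, this holds for every $z$.*

The proof is in App. A.5. Let $S_i$ be built from a chart admissible at $U_i$, with $S_i=0$ if there is none. The test rejects when

$$\bar S:=\frac1n\sum_{i=1}^nS_i(V_i)>C_1\varepsilon_n^2,\tag{7}$$

for a sufficiently large constant $C_1$.

## 4 Detection limits

### 4.1 The minimax rate

**Theorem 1 (Detection limit).**

*(i) For every regular reference and every $\delta\ge C\varepsilon_n$, the test in Eq. (7) has risk at most $0.05$.*

*(ii) For every $0<\delta\le c\min\{\varepsilon_n,\tau\}$, there is a regular reference for which every test has risk at least $0.9$. This includes tests that know $\mathcal M$ and $\mu$.*

The two parts are proved in Apps. A.6 and B.3. The level guarantee in part (i) holds conditionally on the latent points. These may therefore be dependent, or placed adversarially on $\mathcal M$.

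For $\beta=2$ the detection limit is

$$\varepsilon_n=\sigma\Big(\frac rn\Big)^{1/4}+\frac{d\sigma^2}\tau\cdot\frac d{d+\log n}.$$

The codimension enters only through sampling error. The intrinsic dimension sets a floor that keeps the same order until $n$ is exponential in $d$.

### 4.2 When the score and Hessian suffice

Let $u_1,\dots,u_r$ be the top $r$ orthonormal eigenvectors of $H_P$, and let $a_j=u_j^\top s_P$ be the projected scores used by NLTS. Consider

$$S_i(V_i)=\sum_{j=1}^r\Big(u_j(U_i)^\top(V_i-U_i)-\sigma^2a_j(U_i)\Big)^2-2r\sigma^2.\tag{8}$$

This statistic does not depend on the basis of the selected eigenspace, so it needs no internal eigengap.

**Theorem 2 (Second-order optimality).** *Let $\beta=2$, $n\le e^d$ and $\sigma^2(D+d^2)\le c_0\tau^2$. Consider regular references for which $\mu$ has a volume density $q$ with $q(m)\le\Lambda q(m')$ whenever $|m-m'|\le\tau$. With the summands in Eq. (8), the test in Eq. (7) has risk at most $0.05$ whenever*

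$$\delta\ge C\big(\sigma(r/n)^{1/4}+d\sigma^2/\tau\big).$$

*The lower bound of Thm. 1(ii) holds within this class.*

The proof is in Apps. A.7 and B.3.

### 4.3 Tangential shifts that imitate normal shifts

The floor is present even when the tangential reweighting is mild.

**Proposition 5 (Tangential imitation).** *Suppose $\sigma^2d\le c_0\tau^2$. Let $\kappa\ge d$ and $0<\delta\le c\tau\big(\sigma d/(\tau\sqrt\kappa)\big)^\beta$. There are a regular reference, with $\mathcal M$ of class $C^\infty$, and latent laws $\nu_0,\nu_1$ such that:*

- *$\nu_0=w\mu$ with $1/2\le w\le3/2$;*
- *$\nu_1$ is obtained by moving one sixth of the mass of $\mu$ along normals, to distance $\delta$ from $\mathcal M$;*
- *the observed laws satisfy $\operatorname{TV}(Q_0,Q_1)\le e^{-5\kappa}$.*

*Moreover, a sample mean distinguishes $Q_1$ from $P$ with $C(1+\sigma^2/\delta^2)$ observations.*

The proof is in App. B.2. Take $\beta=2$ and $\delta\le cd\sigma^2/\tau$. Detecting that $Q_1$ differs from $P$ is then a parametric problem. Establishing that the difference is normal requires at least $\exp\big(cd^2\sigma^2/(\tau\delta)\big)$ observations.

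## 5 Discussion, Limitations, and Conclusion

The floor in Thm. 1 does not come from an inaccurate reference, because the lower bound gives the test $P$ exactly. Better score estimation cannot remove it. It can be lowered by more smoothness, less noise, or exponentially more data.

**Limitations.** (i) The rate is a worst case over regular references. Particular manifolds, such as planes, have no floor. (ii) Our reweighting acts on latent points before isotropic noise is added. Prop. 3 of Anonymous (2026) instead fixes the normal conditional law exactly, and our lower bound does not concern that null. (iii) The tests assume exact derivatives and known model parameters. We do not claim that admissible charts can be computed efficiently, although Eq. (8) needs only one eigenspace per sample. (iv) The upper bound covers $\log n\lesssim\tau^2/\sigma^2$ and latent displacements of at most $\tau/4$.

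**Conclusion.** Local Taylor coefficients of the reference log density support a uniformly valid geometry-selective test. Up to constants, full knowledge of the reference does not improve on its worst-case detection radius.

## A Supplementary method derivations and proofs

By scaling, we take $\sigma=1$ in both appendices. Note that $\rho\le\sqrt k$. Choosing $c_0$ small makes $R/\tau$ as small as needed.

### A.1 Geometric and analytic preliminaries

We use four standard facts. None of their constants depends on dimension.

**(F1)** A closed submanifold has reach at least $\tau$ if and only if $\operatorname{dist}(m'-m,T_m\mathcal M)\le|m'-m|^2/(2\tau)$ for all $m,m'\in\mathcal M$ (Federer, 1959, Thm. 4.18).

**(F2)** Let $0\in\mathcal A\subset B(0,t)$ have covering numbers $\mathcal N(s)$, and let $G$ be standard Gaussian. Then $\sup_{a\in\mathcal A}|\langle G,a\rangle|$ has mean at most an absolute constant times $\int_0^t\sqrt{\log\mathcal N(s)}\,ds$. It exceeds its mean by $tv$ with probability at most $e^{-v^2/2}$. These are Dudley's inequality and Gaussian concentration (Vershynin, 2018).

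**(F3)** For $p\in\{2,4\}$, $\|\phi(G)-\mathbb E\phi(G)\|_p\le C\|\nabla\phi(G)\|_p$ (Pisier, 1986).

**(F4)** Let $h$ be a real vector-valued polynomial of degree at most $L$, with $|h|\le1$ on $B(0,t)$. Then:

- $|h(x)|\le(2|x|/t)^L$ for real $|x|\ge t$;
- $|h(w)|\le(C+C|w|/t)^{2L+1}$ for complex $w$, with $C$ absolute;
- $\|Dh\|\le C_L/t$ on $B(0,2t)$.

To obtain (F4), apply a unit linear functional and restrict to a line or two-plane through the origin. Then use Chebyshev's growth bound in each variable, or equivalence of norms for the last claim.

### A.2 Proof of Prop. 2

For $J=1$, Eq. (4) is Taylor's theorem. Let $J\ge2$, put $L_0=R^\beta\tau^{1-\beta}$, and rescale $x$ so that $B(0,R)$ becomes the unit ball. Multiply $f-f_1$ by a fixed smooth function of $|x|^2$. This gives a map $\phi$, supported in $B(0,2)$ and equal to $f-f_1$ on $B(0,1)$, with $\|D^\beta\phi\|\le C_\beta L_0$.

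Let $p=d+\beta$. For $|x|\le3$ define

$$K(x)=\Big(\frac{\sin J\theta}{J\sin\theta}\Big)^{2p},\qquad\sin\theta=|x|/3,\quad0\le\theta\le\pi/2.$$

Since $(\sin J\theta/\sin\theta)^2$ is a polynomial of degree $J-1$ in $\sin^2\theta$, the kernel $K$ is a polynomial in $x$ of degree at most $2pJ$. It satisfies $K(x)\le(3/(J|x|))^{2p}$, and $K(x)\ge(2/\pi)^{2p}$ for $|x|\le3/J$.

Let $\xi$ have density proportional to $K$ on $B(0,3)$. For $t\ge1$,

$$\Pr(|\xi|>3t/J)\le(\pi/2)^{2p}\,d\int_t^\infty s^{d-1-2p}\,ds\le(3/t)^{d+2\beta}.$$

Hence $\mathbb E|\xi|^\beta\le C_\beta J^{-\beta}$. For $|x|\le1$ set

$$h(x)=\sum_{j=1}^\beta(-1)^{j+1}\binom\beta j\,\mathbb E\,\phi(x+j\xi).$$

Every $x'$ in the support of $\phi$ satisfies $|x'-x|/j\le3$. Each expectation is therefore a constant multiple of $\int\phi(x')K((x'-x)/j)\,dx'$, which is a polynomial in $x$.

Up to sign, $\phi(x)-h(x)$ is the expected $\beta$-th finite difference of $\phi$ with step $\xi$. Its norm is at most $C_\beta L_0\mathbb E|\xi|^\beta$. Take $f_J=f_1+h$. ∎

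### A.3 Localization of the tilted measure

Let $z,U$ be as in Prop. 3, and let $m_0$ be the point of $\mathcal M$ nearest to $z$. Write $\pi=\pi_U$ and $t(m)=|m-m_0|$.

**Lemma 1.** *With probability at least $1-1/(200n)$, both of the following hold.*

*(a) $\int e^{t^2/8}d\pi\le e^{Ck}$.*

*(b) For all $B\ge1$, $\epsilon\in(0,1]$ and $m\in\mathcal M$ with $t(m)\le B\sqrt k$, we have $\pi(B(m,\epsilon\rho))\ge e^{-C_{B,\epsilon}k}$.*

*Proof.* Iterating (A2) gives, for $0<s\le s'$,

$$\mu(B(m,s'))\le\exp\big(\Lambda d\lceil\log_2(s'/s)\rceil+2\omega s'^2\big)\,\mu(B(m,s)).\tag{9}$$

A packing argument then covers $\mathcal M\cap B(m_0,s)$ by $\exp(\Lambda d(i+3)+32\omega s^2)$ balls of radius $2^{-i}s$.

Apply (F2) for each $s=2^j\sqrt k$, $j\ge0$, with $v=3\sqrt k+s/200$. The failure probabilities sum to at most $Ce^{-4k}\le1/(200n)$. Outside these events,

$$\sup_{t(m)\le s}|\langle U-z,m-m_0\rangle|\le C\sqrt k\,s+\sqrt2\,(C_*\sqrt\omega+1/200)\,s^2,$$

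where $C_*$ is absolute. For a small absolute $\omega\le1/128$, it follows that

$$|\langle U-z,m-m_0\rangle|\le Ck+t^2/8\qquad\text{for all }m\in\mathcal M.$$

By (F1), $|\langle z-m_0,m-m_0\rangle|\le t^2/8$. Consequently,

$$-Ck-\tfrac34t^2\le\tfrac12\big(|U-m_0|^2-|U-m|^2\big)\le Ck-\tfrac14t^2.\tag{10}$$

Put $\mu_0=\mu(B(m_0,\sqrt k))$. By Eq. (9), the shell $2^j\sqrt k<t\le2^{j+1}\sqrt k$ has $\mu$-mass at most $\exp(\Lambda d(j+1)+4^jk/16)\mu_0$. Summing over shells gives $\int e^{-t^2/8}d\mu\le e^{Ck}\mu_0$.

The exponential of the middle term in Eq. (10) therefore has $\mu$-integral between $e^{-Ck}\mu_0$ and $e^{Ck}\mu_0$. This integral normalizes $\pi$, and (a) follows.

For (b), apply Eq. (9) with $s=\epsilon\rho$ and $s'=(B+1)\sqrt k$. The larger ball contains $B(m_0,\sqrt k)$, and $d\log(\sqrt k/\rho)=d\log(k/d)\le k$. Hence $\mu(B(m,\epsilon\rho))\ge e^{-C_{B,\epsilon}k}\mu_0$. Now use the lower bound in Eq. (10). ∎

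By (a) and Jensen's inequality, the mean of $\pi$ is within $A_1\sqrt k$ of $m_0$ for some constant $A_1$. This fixes $A_1$.

### A.4 Proof of Prop. 3

Work on the event of Lemma 1. Write $T=T_{m_0}\mathcal M$ and $\gamma(v)=m_0+v+g_{m_0}(v)$.

**The true chart is admissible.** Take $(o,E,f)=(m_0,T,g_{m_0})$. The condition on the center holds by the choice of $A_1$. For Eq. (6), it suffices to show that $\Theta\ge0$ on $\mathcal M$.

If $t\le R$, the point lies on the graph, so $|y-f_{J'}(x)|\le\eta$.

Suppose $t>R$. Then $|y-f_1(x)|\le Ct^\beta\tau^{1-\beta}$. This follows from Taylor's theorem when $t\le\tau/4$, and from bounding each term separately otherwise. By Eq. (4) and (F4), the polynomial $h=f_{J'}-f_1$ satisfies

$$|h(x)|\le CR^\beta\tau^{1-\beta}(2t/R)^{\deg h}.$$

Now $\deg h\le Ck$ and $R^\beta\tau^{1-\beta}=(Ak/d)^\beta\eta$. For $C'$ large we obtain $|y-f_{J'}(x)|\le\eta(4t/R)^{N'}$. Thus $\Theta\ge0$ in both cases.

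**An admissible chart fits a net.** Fix any admissible chart, so that $|o-m_0|\le2A_1\sqrt k$. Let $s=\epsilon\rho$, where $\epsilon=\epsilon(\beta)\le1$ is chosen below. We claim that for each $m\in\mathcal M$ with $t(m)\le R$, the set $\mathcal M\cap B(m,s)$ contains a point where $\Theta\ge-1$.

Suppose not. Let $\mathsf T_N$ be the Chebyshev polynomial of degree $N$, let $L^2=128N$, and put

$$\varphi(z')=\mathsf T_N\Big(1+\frac{s^2-b^2}{L^2}\Big),\qquad b=|z'-m|.$$

This polynomial has degree $2N$. The standard bounds on $\mathsf T_N$ give:

- $\varphi\ge\frac12e^{Ns/(2L)}$ for $b\le s/2$;
- $|\varphi|\le1$ for $s\le b\le L$;
- $|\varphi|\le(2b^2/L^2)^N\le e^{b^2/128}$ for $b\ge L$.

Outside $B(m,s)$ we therefore have $\varphi^2\le e^{Ck+t^2/32}$. Since $N'\le Ck$, we also have $\Theta\le e^{Ck+t^2/32}$. Lemma 1 now yields

$$\int\varphi^2\Theta\,d\pi\le e^{Ck}-\tfrac14\exp\big(s\sqrt{N/128}-Ck\big),$$

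with $C$ independent of $C''$. Because $s\sqrt N\ge\epsilon\sqrt{C''}\,k$, the right side is negative for $C''$ large. This contradicts Eq. (6) and proves the claim.

**From the net to the whole patch.** Let $F(z')=y(z')-f(x(z'))$ and $H=F\circ\gamma$. For $A$ large and $|v|\le R/10+\rho$, we have $|\gamma(v)-o|\le R/4$. On this region the chain rule gives $\|D^\beta H\|\le C_\beta\tau^{1-\beta}$, and $\Theta(\gamma(v))\ge-1$ implies $|H(v)|\le3\eta$.

By the claim, every $v$ with $|v|\le R/10$ is thus within $\epsilon\rho$ of a point where $|H|\le3\eta$.

Fix $|v_0|\le R/20$. Let $\widetilde H$ be the Taylor polynomial of $H$ at $v_0$ of degree $\beta-1$, and let $M=\sup_{B(v_0,\rho)}|\widetilde H|$. On $B(v_0,2\rho)$ we have $|H-\widetilde H|\le C_\beta\eta$, and (F4) gives $\|D\widetilde H\|\le C_\beta M/\rho$. Hence $M\le C_\beta\eta+C_\beta\epsilon M$. Choosing $\epsilon=1/(2C_\beta)$ gives

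$$|H(v_0)|\le C_\beta'\eta,\qquad\|DH(v_0)\|\le C'_\beta\eta/\rho\le C'_\beta\sqrt k/\tau.\tag{11}$$

The constant $C'_\beta$ does not depend on $A$.

**Accuracy at $z$.** Let $x_0=x(m_0)$. Then $|x_0|\le2A_1\sqrt k$ and $\|Df(x_0)\|\le2A_1\sqrt k/\tau$. Since

$$DH(0)=\big(\Pi_{E^\perp}-Df(x_0)\Pi_E\big)\big|_T,$$

Eq. (11) shows that the largest principal angle between $E$ and $T$ has sine at most $A_2\sqrt k/\tau$. The vector $z-m_0$ is normal to $T$ and has length at most $\tau/4$. Hence $|x(z)|+|x_0|\le A_3\sqrt k$. Neither $A_2$ nor $A_3$ depends on $A$, so we may take $A\ge40A_3$. In particular, $|x(z)|\le R$.

The singular values of $\Pi_E|_T$ are at least $0.9$, and $g_{m_0}$ is $0.1$-Lipschitz on $B(0,R)$. The contraction principle therefore gives $v$ with $|v|\le2A_3\sqrt k\le R/20$ and $x(\gamma(v))=x(z)$. For this $v$,

$$F(z)-H(v)=z-\gamma(v).$$

By Eq. (11), $|F(z)|\ge\operatorname{dist}(z,\mathcal M)-C\eta$. If $z\in\mathcal M$, then $F(z)=H(0)$, which has norm at most $C\eta$. ∎

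### A.5 Proof of Prop. 4

Write $\zeta=(V-z)+\mathrm i\sqrt2\,G$, with independent components $\zeta_x$ and $\zeta_y$ along $E$ and $E^\perp$. The law of $\zeta$ is invariant under multiplication by unit complex numbers. Hence $\mathbb E\phi(z+\zeta)=\phi(z)$ for every polynomial $\phi$, which proves unbiasedness. By Jensen's inequality, $\operatorname{Var}S(V)\le\operatorname{Var}\psi(z+\zeta)$.

Let $h=f_J-f_1$, and define

$$a=y-f_1(x),\qquad W=f_1(x+\zeta_x)-f_1(x),\qquad X=a+\zeta_y-W,\qquad\widetilde h=h(x+\zeta_x).$$

With $\cdot$ denoting the bilinear product,

$$\psi(z+\zeta)=X\cdot X-2X\cdot\widetilde h+\widetilde h\cdot\widetilde h.$$

**The Taylor part.** Eq. (1) gives $\|Df_1(w)\|\le C\sum_{j=1}^{\beta-2}(|w|/\tau)^j$ for complex $w$. All fixed moments of this bound at $|w|=R+|\zeta_x|$ are at most $C$.

The mean value inequality then gives $\|W\|_4\le C\sqrt d$. Applying (F3) to each of the $r$ centered coordinates of $W$ also gives $\|W\|_4\le C\sqrt r$. A further application of (F3), followed by Cauchy–Schwarz, yields

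$$\operatorname{Var}(X\cdot X)\le C\,\mathbb E\big[|X|^2(1+\|Df_1(x+\zeta_x)\|)^2\big]\le C(|a|^2+r).$$

**The correction.** Put $b=\|\widetilde h\|_4$. If $J=1$, then $b=0$.

If $J\ge2$, then $d\le\log n$ and $\deg h\le2(1+\beta)c_1\log n\le k$. Also $|h|\le CJ^\beta\eta$ on $B(0,R)$. By (F4) and the Gaussian moment bound $\|\zeta_x\|_p\le C\sqrt{d+p}$,

$$b\le CJ^\beta C_*^{\deg h}\eta,$$

with $C_*$ absolute. For $c_1$ small, this gives $b\le Cn^{1/8}\eta$. In both cases,

$$b^2\le C\sqrt n\,\eta^2,\qquad d^2b^4\le Cn\eta^4.$$

Independence gives $\mathbb E|\zeta_y\cdot\widetilde h|^2=4\,\mathbb E|\widetilde h|^2$, with no factor of $r$. Therefore $\mathbb E|X\cdot\widetilde h|^2\le C(|a|^2+d)b^2$. Moreover $h(x)=\mathbb E\widetilde h$, so $|a|^2\le2\psi(z)+2b^2$.

Combining these bounds, and using $db^2\le1+d^2b^4$, we obtain

$$\operatorname{Var}S(V)\le C\big[r+d^2b^4+(1+b^2)\psi(z)\big]\le C\big[n\varepsilon_n^4+\sqrt n\,\varepsilon_n^2\psi(z)\big].$$

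If $f\equiv0$, then $W=\widetilde h=0$, and the restriction on $x$ is not used. ∎

### A.6 Proof of Thm. 1(i)

By Prop. 3, all $n$ charts exist and are accurate with probability at least $0.99$. Condition on the pairs $(Z_i,U_i)$ in this event. The $V_i$ remain independent, with laws $\mathcal N(Z_i,2I)$. Put $\bar\psi=n^{-1}\sum_i\psi_i(Z_i)$. Prop. 4 gives

$$\mathbb E\bar S=\bar\psi,\qquad\operatorname{Var}\bar S\le C\varepsilon_n^2(\varepsilon_n^2+\bar\psi).$$

Under $\mathsf H_0$, Eqs. (3) and (4) give $\bar\psi\le C\eta^2$. For $C_1$ large, Chebyshev's inequality bounds the conditional rejection probability by $0.01$.

Under $\mathsf H_1(\delta)$, with probability at least $0.99$, at least $n/12$ latent points lie at distance $\delta$ or more from $\mathcal M$. For $\delta\ge C\varepsilon_n$, Eqs. (3) and (4) then give $\bar\psi\ge\delta^2/48$. For $C$ large, Chebyshev's inequality gives $\bar S\ge\bar\psi/2>C_1\varepsilon_n^2$ with conditional probability at least $0.99$.

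The two errors sum to at most $0.05$. ∎

### A.7 Proof of the upper bound in Thm. 2

Here $d\le k\le2d$, so $\eta$ is of order $d/\tau$. Eq. (8) is the statistic of the chart in which $f\equiv0$, the center $o$ is the mean of $\pi$, and $E^\perp$ is the bottom $r$-dimensional eigenspace of $\operatorname{Cov}\pi$. By Prop. 4 and App. A.6, it suffices to verify Eq. (3) with probability at least $1-1/(100n)$.

Work on the event of Lemma 1, intersected with $\{|U-z|\le\tau/8\}$. Since $\log n\le D\le c_0\tau^2$, this has the required probability. Write $m-m_0=v+w$ with $v\in T$ and $w\perp T$. By (F1), $|w|\le t^2/(2\tau)$.

Let $\pi'$ be $\pi$ conditioned on the graph over $\{|v|\le R\}$. Its density in $v$ is proportional to $e^{-\Phi}q\,\mathrm{Jac}$, where $\Phi(v)=|U-\gamma(v)|^2/2$. Since $|U-\gamma(v)|\le\tau/2$, we have $\frac12I\preceq D^2\Phi\preceq2I$. Also

$$1\le\mathrm{Jac}\le(1+R^2/\tau^2)^{d/2}\le2.$$

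Thus $q\,\mathrm{Jac}$ varies by a factor of at most $2\Lambda$.

**Normal variances are small.** A density on a convex set whose potential has Hessian at least $\frac12I$ satisfies $\operatorname{Var}\phi\le2\,\mathbb E|\nabla\phi|^2$ (Brascamp & Lieb, 1976). A bounded change of density changes only the constant.

For a unit vector $e\perp T$, the function $\langle e,g_{m_0}\rangle$ is $R/\tau$-Lipschitz on the ball. Hence $\operatorname{Var}_{\pi'}\langle e,w\rangle\le Cd/\tau^2$. The complement of the graph lies in $\{t>R\}$. It adds at most $C\tau^{-2}\int_{t>R}t^4\,d\pi\le C\tau^{-2}$, by Lemma 1(a) with $A$ large. Therefore

$$\operatorname{Var}_\pi\langle e,w\rangle\le Cd/\tau^2.\tag{12}$$

**Tangent variances are bounded below.** Fix a unit vector $e\in T$ and a point with $|v|\le R-1$. Along one of the directions $\pm e$, the potential $\Phi$ increases by at most $1$ over a unit segment. The conditional density of $\pi'$ on that line is therefore at most $C$ at $v$.

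By Lemma 1(a), these points carry at least half the mass of $\pi$. A part of the law of $\langle e,v\rangle$ with mass at least $1/2$ thus has density at most $C$. It follows that $\operatorname{Var}_\pi\langle e,v\rangle\ge c$.

**Accuracy.** By Eq. (12) and the Courant–Fischer theorem, every unit vector $e\in E^\perp$ has $\operatorname{Var}_\pi\langle e,m\rangle\le Cd/\tau^2$. The triangle inequality for standard deviations then gives $|\Pi_Te|\le C\sqrt d/\tau$. Hence

$$\theta:=\|\Pi_{E^\perp}\Pi_T\|\le C\sqrt d/\tau.$$

By Lemma 1(a), the tangent and normal parts of $o-m_0$ have lengths at most $C\sqrt d$ and $Cd/\tau$. So $|\Pi_{E^\perp}(o-m_0)|\le Cd/\tau$. Finally,

$$|\Pi_{E^\perp}(z-m_0)|\ge(1-\theta^2)|z-m_0|\ge\operatorname{dist}(z,\mathcal M)-Cd/\tau.$$

These two bounds give Eq. (3). ∎

## B Proofs of the impossibility results

We use graphs of maps $g:\mathbb R^d\to\mathbb R^r$ satisfying

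$$\|D^jg\|\le c_\beta\tau^{1-j}\qquad(1\le j\le\beta).\tag{13}$$

For $c_\beta$ small, such a graph satisfies (A1). The reach bound follows from (F1). The manifold is a graph over each of its tangent planes, and the inverse function theorem and chain rule give Eq. (1). In operator norms, these steps involve no dependence on dimension.

### B.1 Proof of Prop. 1

Choose small vectors $h_j\to0$ in $\mathbb R^r$ such that each line in a countable dense family of lines through $0$ contains infinitely many nonzero $h_j$. Using disjoint bumps, choose a smooth $g$ that satisfies Eq. (13) and equals $h_j$ on some open ball, for each $j$.

Let $\phi$ be a bounded measurable function of an invariant signature. The real-analytic function $\Psi(z)=\mathbb E\phi(z+G)$ is constant on the graph of $g$. By analyticity, it takes that value on every plane $\mathbb R^d\times\{h_j\}$.

For each fixed $x$, it then takes that value on every line of the family, and hence everywhere. Gaussian convolution is injective on bounded functions, so $\phi$ is constant almost everywhere. ∎

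### B.2 Proof of Prop. 5

We work in $\mathbb R^{d+1}\subset\mathbb R^D$.

**Two separated measures with equal moments.** Let $K=\lceil10\kappa\rceil$ and

$$s=\frac{d\sqrt\kappa}{2e(d+K)},$$

which is of order $d/\sqrt\kappa$. Let $\mathcal X$ be a maximal $s$-separated subset of $B(0,\sqrt\kappa)\subset\mathbb R^d$, with $L$ points. Comparing volumes gives

$$L\ge(\sqrt\kappa/s)^d\ge2\binom{d+K}d.$$

Consider the polytope of vectors $(b_x)\in[-1,1]^{\mathcal X}$ such that $\sum_xb_x\phi(x)=0$ for all polynomials $\phi$ of degree at most $K$. It is cut out of the cube by at most $L/2$ equations. An extreme point therefore has at least $L/2$ coordinates equal to $\pm1$.

The positive and negative parts of this extreme point have equal mass, which is at least $L/4$. Normalize them to probability measures $\alpha_+$ and $\alpha_-$. They have disjoint supports, atoms of mass at most $4/L$, and equal moments through degree $K$.

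With $\mathsf n$ the standard Gaussian density,

$$\int\frac{(\alpha_+*\mathsf n-\alpha_-*\mathsf n)^2}{\mathsf n}=\iint e^{\langle x,x'\rangle}\,d(\alpha_+-\alpha_-)^{\otimes2}\le4\sum_{j>K}\frac{\kappa^j}{j!}\le4e^{-K}.$$

By Cauchy–Schwarz, $\operatorname{TV}(\alpha_+*\mathsf n,\alpha_-*\mathsf n)\le e^{-5\kappa}$. Let $\widetilde\alpha_\pm$ be the convolutions of $\alpha_\pm$ with the uniform law on $B(0,s/8)$. They satisfy the same bound.

**The reference.** Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/64]$ and to $0$ on $[1/16,\infty)$. Let $\mathcal M$ be the graph of

$$g(x)=\delta\sum_{x'\in\operatorname{supp}\alpha_+}\chi\big(|x-x'|^2/s^2\big).$$

The bumps are disjoint, so $\|D^jg\|\le C_\beta\delta s^{-j}$. Since $s\le\tau$, the assumed bound on $\delta$ gives Eq. (13) and $\delta\le s/4$.

Let $\lambda$ have density proportional to $e^{-d|x|/\sqrt\kappa}$. Let $\mu$ be the lift to $\mathcal M$ of $(\lambda+\widetilde\alpha_++\widetilde\alpha_-)/3$.

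To check (A2), write $\mathsf v=\operatorname{vol}B(0,\sqrt\kappa)$. The normalizing constant of $\lambda$ is $\mathsf v\,d!/d^d\le\mathsf v$, so its density is at least $e^{-2d}/\mathsf v$ on $B(0,2\sqrt\kappa)$. The densities of $\widetilde\alpha_\pm$ are supported in that ball and are at most $4\cdot8^d/\mathsf v$. Hence $\widetilde\alpha_\pm\le C_*^d\lambda$ for an absolute $C_*$.

Since $\|Dg\|\le1$, the doubling ratio of $\mu$ at radius $t$ is at most $C_*^de^{3td/\sqrt\kappa}$, after enlarging $C_*$. Finally,

$$3td/\sqrt\kappa\le3t\sqrt d\le\omega t^2+9d/(4\omega).$$

Thus (A2) holds with an absolute constant, which we take as $\Lambda_0$.

**The two shifts.** Let $\nu_0$ be the lift of $(\lambda+\frac32\widetilde\alpha_++\frac12\widetilde\alpha_-)/3$. Its density relative to $\mu$ lies in $[1/2,3/2]$.

Obtain $\nu_1$ from $\mu$ by raising half of the $\widetilde\alpha_-$ component from height $0$ to height $\delta$. The graph is flat within horizontal distance $s/2$ of these points. They therefore move along normals, to distance exactly $\delta$ from $\mathcal M$.

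The difference $\nu_0-\nu_1$ equals $(\widetilde\alpha_+-\widetilde\alpha_-)/6$, placed at height $\delta$. Hence $\operatorname{TV}(Q_0,Q_1)\le e^{-5\kappa}$.

The mean of the vertical coordinate differs by $\delta/6$ between $P$ and $Q_1$. Its variance is at most $1+\delta^2$ under both laws. Chebyshev's inequality gives the last claim. ∎

### B.3 Proof of Thm. 1(ii) and the lower bound in Thm. 2

If $\delta\le c\min\{\varepsilon_n,\tau\}$, then $\delta\le2c\eta$ or $\delta\le2c(r/n)^{1/4}$.

In the first case, apply Prop. 5 with $\kappa=k$. The two $n$-sample laws are within $ne^{-5k}\le0.1$ in total variation.

In the second case, let $\mathcal M$ be a $d$-plane with density proportional to $e^{-|x|/\tau}$, and take $\nu_0=\mu$. Obtain $\nu_1$ by adding an independent normal displacement that is uniform on $\{\pm\delta/\sqrt r\}^r$. Then

$$1+\chi^2(Q_1^{\otimes n}\,\|\,Q_0^{\otimes n})=\cosh(\delta^2/r)^{nr}\le\exp\big(n\delta^4/(2r)\big).$$

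For $c$ small, the total variation distance is again at most $0.1$. In both cases, every test has risk at least $0.9$.

It remains to check the conditions on the reference. On either manifold, let $\mu$ be the lift of the density proportional to $e^{-|x|/\tau}$. Its doubling ratio is at most $4^de^{3t/\tau}\le4^de^{1+\omega t^2}$, so (A2) holds. Its volume density varies by a factor of at most $e\sqrt2$ over distance $\tau$, so the density condition of Thm. 2 holds as well.

The hypotheses $\mathsf H_0$ and $\mathsf H_1(\delta)$ depend on the reference only through $\mathcal M$. Both lower bounds therefore apply to this choice of $\mu$, which also proves the last assertion of Thm. 2. ∎
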